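\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uvals}{\mathcal{A}}
\newcommand{\dvals}{\mathcal{B}}
\newcommand{\xsig}{\mathbf{x}}
\newcommand{\ysig}{\mathbf{y}}
\newcommand{\esig}{\mathbf{e}}
\newcommand{\usig}{\mathbf{a}}
\newcommand{\dsig}{\mathbf{b}}
\newcommand{\usigs}{\mathfrak{A}(t)}
\newcommand{\dsigs}{\mathfrak{B}(t)}
\newcommand{\dstrats}{\Gamma(t)}
\newcommand{\failureSet}{\mathbb{F}(t)}
\newcommand{\ultra}{\mathcal{U}}
\newcommand{\traj}[1]{\mathbf{x}_{x,t}^{\mathbf{a},#1}}

\title{A Short Proof of the Level Set Theorem in Hamilton-Jacobi Reachability Analysis}
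\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Hamilton-Jacobi Reachability (HJR), the winner of a differential game is read off from the sign of a value function.
Hirsch, McEneaney, Fisac, Tomlin, and Herbert justified this practice for finite-horizon games with standard regularity, provided that the disturbance's velocity sets are convex and the failure set is the non-strict zero sub-level set of a bounded, continuous payoff.
We give a short, self-contained proof of their theorem under the same hypotheses.
An optimal disturbance strategy is defined by one formula, using an ultrafilter limit, and is verified by one projection inequality.
An example shows that a subsequence cannot take the place of the ultrafilter.
\end{abstract}

\section{Introduction}
Hamilton-Jacobi Reachability (HJR) certifies that a nonlinear system can reach a target or avoid an obstacle in spite of an adversarial disturbance \cite{Bansal,Mitchell,Fisac}.
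The certificate is the sign of the value of a differential game, and a level set theorem is the statement that this sign identifies the winner.

When the value is non-zero, such a statement follows from the definitions.
When it is zero, the definitions say only that the disturbance player can come arbitrarily close to winning.
Hirsch, McEneaney, Fisac, Tomlin, and Herbert \cite{Hirsch} showed that this player can then win outright, provided that the dynamics satisfy standard regularity conditions, the velocities available to the disturbance form convex sets, and failure means that a bounded, continuous payoff is non-positive.
They also showed by counterexamples that neither the convexity nor the closedness of the failure set can be dropped.

Their proof, which builds on Varaiya \cite{Varaiya}, has several stages.
A lexicographic form of Filippov's lemma is proved by induction from Luzin's theorem and yields a correspondence between strategies and trajectory-valued ``plans.''
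A compactness theorem for trajectories is quoted from \cite{Friedman}.
The space of plans is then given a topology and shown to be compact by Tychonoff's theorem and nets.
Finally, a semi-continuous function is minimized over this space.

In this work we 1) replace these stages with a formula for an optimal strategy and a direct verification, and 2) show by an example why the formula contains a non-constructive ingredient.
The strategy is easy to describe.
Given a control signal, take the ultrafilter limit of the trajectories produced by a minimizing sequence of strategies.
At each instant, play the action whose velocity is \emph{nearest} to the velocity of this limit.
A nearest velocity always exists, so we need not know beforehand that the limit is a trajectory.
The projection inequality for convex sets then shows that the tracking error vanishes.
This one estimate, together with a selection lemma of a few lines, does the work of both Filippov's lemma and the compactness theorem for trajectories.
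No topology on strategies or plans is needed.
Beyond basic real analysis and the well-posedness of the dynamics, we use only the Arzel\`a--Ascoli theorem and the existence of a free ultrafilter on $\N$.

The ingredients have precedents.
From \cite{Varaiya,Hirsch} we keep the idea of taking limits of trajectories rather than of signals, and from \cite{Hirsch} the idea of recovering the signal by a fixed tie-breaking rule.
Our ultrafilter limit is a cluster point in their product topology, obtained without studying that topology.
Lexicographic selection and the choice of a nearest velocity go back to Filippov \cite{Filippov62,Filippov67}, and our selection lemma is a Euclidean case of the Federer--Morse theorem \cite{FedererMorse}.
The error estimate adapts the usual projection proof that closed convex subsets of a Hilbert space are weakly closed.

Level set theorems for disturbance-affine systems are found in \cite{Cardaliaguet,Gammoudi}.
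Exact strategies can also be obtained from non-anticipative selection theorems for set-valued maps \cite{CardaliaguetPlaskacz,SerkovChentsov}, which we do not need, and compactness turns approximate capture into exact capture in the lion-and-man game \cite{BLW}.

The proof is in Section \ref{section:proof} and does not depend on the example in Section \ref{section:example}.

\section{Setup}
We adopt the setting and notation of \cite{Hirsch}.
Fix $t<0$.
On $[t,0]$ the state obeys
\begin{equation}\label{eqn:dynamics}
    \dot{\xsig}(s) = f(\xsig(s),\usig(s),\dsig(s)),
\end{equation}
where $f:\R^n\times\uvals\times\dvals\to\R^n$, and the non-empty sets $\uvals\subseteq\R^p$ and $\dvals\subseteq\R^q$ contain the actions of the controller and the disturbance.
We write $|\cdot|$ for the Euclidean norm and $C([t,0])$ for the space of continuous paths in $\R^n$ with the uniform norm $\|\cdot\|_\infty$.
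A set $\failureSet\subseteq C([t,0])$ specifies which paths count as failures.

The standing hypotheses are those of \cite{Hirsch}.

\begin{assumption}\label{assumption:continuity}
Both $\uvals$ and $\dvals$ are compact, and $f$ is continuous.
\end{assumption}

\begin{assumption}\label{assumption:growth}
For some $K>0$, the bound $|f(x,a,b)|\le K(|x|+1)$ holds on $\R^n\times\uvals\times\dvals$.
\end{assumption}

\begin{assumption}\label{assumption:lipschitz}
On each ball $\{|x|<r\}$, the maps $f(\cdot,a,b)$ have a Lipschitz constant $L_r$ independent of $a$ and $b$.
\end{assumption}

\begin{assumption}\label{assumption:convexity}
Every velocity set $f(x,a,\dvals)$, with $x\in\R^n$ and $a\in\uvals$, is convex.
\end{assumption}

\begin{assumption}\label{assumption:closure}
Uniform limits of paths in $\failureSet$ belong to $\failureSet$.
\end{assumption}

\subsection{Signals, strategies, and trajectories}
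Control signals and disturbance signals are Lebesgue measurable maps on $[t,0]$ with values in $\uvals$ and $\dvals$, respectively.
They form the sets $\usigs$ and $\dsigs$.

\begin{definition}[Non-anticipative strategy]
A map $\gamma:\usigs\to\dsigs$ is a \textit{non-anticipative strategy} if, for every $s\in[t,0]$, control signals that agree a.e. on $[t,s]$ have images that agree a.e. on $[t,s]$.
These maps form the set $\dstrats$.
\end{definition}

Assumptions \ref{assumption:continuity}--\ref{assumption:lipschitz} make the dynamics well posed \cite[Theorem 1.2.1]{Friedman}: for $x\in\R^n$, $\usig\in\usigs$, and $\dsig\in\dsigs$, exactly one absolutely continuous path $\traj{\dsig}$ starts from $x$ at time $t$ and satisfies \eqref{eqn:dynamics} a.e.
Uniqueness also holds on each interval $[t,s]$.

\subsection{Description of the game}
The disturbance player commits to some $\gamma\in\dstrats$, the controller player answers with some $\usig\in\usigs$, and the disturbance player wins if the resulting trajectory is a failure.
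The unsafe set is therefore
\begin{equation*}
    \mathcal{G}(t) := \left\{x\in\R^n \mid \exists\gamma\in\dstrats,~\forall\usig\in\usigs,~\traj{\gamma[\usig]}\in\failureSet\right\}.
\end{equation*}
The safe set $\mathcal{L}(t):=\R^n\setminus\mathcal{G}(t)$ consists of the states from which the controller has a winning answer to every strategy.

\section{Level Set Theorem}
The following is Theorem 1 of \cite{Hirsch}.

\begin{theorem}\label{theorem:main}
Let Assumptions \ref{assumption:continuity}--\ref{assumption:closure} hold.
Suppose that $J:C([t,0])\to\R$ is bounded and continuous and that $\failureSet=\{\xsig\mid J[\xsig]\le0\}$.
Define
\begin{equation}\label{eqn:value}
    v(x,t) = \inf_{\gamma\in\dstrats}\sup_{\usig\in\usigs}J\left[\traj{\gamma[\usig]}\right].
\end{equation}
Then
\begin{align}
    \mathcal{L}(t) &= \{x\in\R^n\mid v(x,t)>0\},\label{eqn:safe}\\
    \mathcal{G}(t) &= \{x\in\R^n\mid v(x,t)\le0\}.\label{eqn:unsafe}
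\end{align}
\end{theorem}

For bounded, continuous $g,\ell:\R^n\to\R$, the payoff $J[\xsig]=\min_s g(\xsig(s))$ describes avoiding the closed obstacle $\{g\le0\}$, and $J[\xsig]=\max_s\ell(\xsig(s))$ describes reaching the open target $\{\ell>0\}$.

\section{Issues with sequential arguments}\label{section:example}
One might hope to prove Theorem \ref{theorem:main} by extracting from a minimizing sequence of strategies a single subsequence whose trajectories converge for every control signal.
We give a target reaching game, satisfying all of the hypotheses, in which this fails and in which no winning disturbance strategy is Borel measurable.
The obstruction is an infinite parity function, familiar from hat puzzles \cite{Geschke}.
As in Tsirelson's stochastic equation \cite{Tsirelson}, it is produced by events that accumulate at the initial time.

\subsection{A game with value zero}
Identify $\R^4$ with $\mathbb{C}^2$, start from $x=(0,0)$ at $t=-1$, and let
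\begin{equation*}
    \dot{\xsig}_1=\usig,\quad\dot{\xsig}_2=\dsig,
\end{equation*}
where $\uvals=\dvals$ is the closed unit disc in $\mathbb{C}$.
Take $J[\xsig]=\max_s\ell(\xsig(s))$ with $\ell(x)=\min\{1,\,\bigl|x_2^2-x_1|x_1|\bigr|\}$.
The disturbance player wins exactly when
\begin{equation}\label{eqn:root}
    \xsig_2(s)^2=\xsig_1(s)\,|\xsig_1(s)|\quad\text{for all }s\in[-1,0].
\end{equation}

Given $\epsilon>0$, respond to $\xsig_1$ as follows, writing $\rho=|\xsig_1|\le1$.
Where $\rho\le\epsilon$, set $\xsig_2=0$.
On each maximal interval where $\rho>\epsilon$, write $\xsig_1=\rho e^{i\theta}$, with $\theta$ continuous and lying in $[0,2\pi)$ at the left endpoint, and set $\xsig_2=(\rho-\epsilon)e^{i\theta/2}$.
Almost everywhere on such an interval,
\begin{equation*}
    |\dot{\xsig}_2|^2=\dot\rho^2+\tfrac14(\rho-\epsilon)^2\dot\theta^2\le|\dot{\xsig}_1|^2\le1.
\end{equation*}
Since $\xsig_2$ is continuous and vanishes off these intervals, it is $1$-Lipschitz.
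Its values up to any time depend only on $\xsig_1$ up to that time, so $\gamma_\epsilon[\usig]:=\dot{\xsig}_2$ is a non-anticipative strategy.
Along its trajectories, $\ell\le\rho^2-\max\{\rho-\epsilon,0\}^2\le2\epsilon$.
Hence $v(x,t)=0$, and Theorem \ref{theorem:main} provides a winning strategy.

\subsection{Lack of a measurable winning strategy}
Let $\gamma\in\dstrats$ be any winning strategy, and put $s_k=-1+2^{-k}$ for $k\ge0$.
For a binary sequence $\omega=(\omega_1,\omega_2,\dots)$, let $\usig^\omega$ be the derivative of the path with $\xsig_1(-1)=0$ and
\begin{equation*}
    \xsig_1(s)=\frac{s+1}{20}\,e^{2\pi i\,\omega_k2^k(s+1)},\quad s\in[s_k,s_{k-1}],~k\ge1.
\end{equation*}
This path is continuous and has speed at most $(1+4\pi)/20<1$.
It is real and positive at each $s_k$, and it circles the origin $\omega_k$ times during $[s_k,s_{k-1}]$.

Let $\xsig_2$ be the response produced by $\gamma$.
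By \eqref{eqn:root} and continuity, each $\xsig_2(s_k)$ is real and non-zero, and $\xsig_2$ makes $\omega_k$ half-turns during $[s_k,s_{k-1}]$.
Thus, for every $k$,
\begin{equation*}
    P(\omega):=20\,\xsig_2(0)=(-1)^{\omega_1+\dots+\omega_k}\operatorname{sign}\xsig_2(s_k).
\end{equation*}
By non-anticipativity, $\xsig_2(s_k)$ does not depend on $\omega_1,\dots,\omega_k$.
Changing any one digit of $\omega$ therefore reverses the sign of $P$.

Suppose $P$ were measurable for the completed fair-coin measure.
Its integral over any cylinder set would vanish, as one sees by flipping a digit that the cylinder leaves free.
Then $P=0$ a.e., contradicting $|P|=1$.
Since $\omega\mapsto\usig^\omega$ is continuous into $L^1$ and $P(\omega)=20\int_{-1}^0\gamma[\usig^\omega]\,ds$, the strategy $\gamma$ is not Borel for the $L^1$ topologies on signals.

Finally, suppose that along some sequence $\epsilon_j\to0$ the trajectories of $\gamma_{\epsilon_j}$ converged uniformly for every $\usig^\omega$.
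The limits would satisfy \eqref{eqn:root} and be non-anticipative, so they would again define a non-measurable $P$.
But under each $\gamma_\epsilon$, the point $\xsig_2(0)$ depends on only finitely many digits of $\omega$.
This $P$ would thus be a pointwise limit of continuous functions, a contradiction.

\begin{remark}
The example deduces the existence of a non-measurable set from Theorem \ref{theorem:main}.
If an inaccessible cardinal is consistent, then so is Zermelo--Fraenkel set theory with dependent choice and with every set of reals Lebesgue measurable \cite{Solovay}.
In that case every proof of the theorem needs some choice principle beyond dependent choice, such as Tychonoff's theorem in \cite{Hirsch} or the ultrafilter below.
\end{remark}

\section{Proof of Main Theorem}\label{section:proof}
We need one definition and one lemma.
Fix a free ultrafilter $\ultra$ on $\N$, that is, an ultrafilter with no finite members.

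\begin{definition}[Ultrafilter limit]
For a sequence $(z_k)$ in a compact metric space, $\lim_\ultra z_k$ is the point $z$ such that $\{k\mid z_k\in V\}\in\ultra$ for every neighborhood $V$ of $z$.
\end{definition}

Such a point exists, since otherwise compactness would give a cover of $\N$ by finitely many sets outside $\ultra$.
It is unique because members of $\ultra$ intersect, and it is the limit of a subsequence of $(z_k)$ because they are infinite.
Directly from the definition, continuous maps commute with $\lim_\ultra$.

\begin{lemma}[Borel selection]\label{lemma:selection}
Let $G\subseteq\R^m\times\R^q$ be compact, and let $Z$ be its projection to $\R^m$.
There is a Borel map $\sigma:Z\to\R^q$ with $(z,\sigma(z))\in G$ for all $z\in Z$.
\end{lemma}
\begin{proof}
For $q=1$, take $\sigma(z)=\min\{b\mid(z,b)\in G\}$.
Each set $\{\sigma\le c\}$ is the projection of the compact set $G\cap\{b\le c\}$, so $\sigma$ is Borel.
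In general, project $G$ onto $Z$ by dropping one coordinate at a time.
By the first case, each of these $q$ maps between compact sets has a Borel right inverse.
The composition of these inverses is the required map $z\mapsto(z,\sigma(z))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
Fix $x\in\R^n$.
By hypothesis, $x\in\mathcal{G}(t)$ if and only if $\sup_\usig J[\traj{\gamma[\usig]}]\le0$ for some $\gamma\in\dstrats$.
Both \eqref{eqn:unsafe} and its complement \eqref{eqn:safe} therefore follow once we show that the infimum in \eqref{eqn:value} is attained.

Set $R=(|x|+1)e^{K|t|}$ and $M=KR$.
By Assumption \ref{assumption:growth} and Gr\"onwall's inequality, every trajectory from $x$ lies in
\begin{equation*}
    \mathbb{Y}:=\{\ysig\mid\ysig(t)=x,~\|\ysig\|_\infty\le R,~\ysig\text{ is $M$-Lipschitz}\},
\end{equation*}
which is compact in $C([t,0])$ by the Arzel\`a--Ascoli theorem.
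For $\ysig\in\mathbb{Y}$, we put $\dot{\ysig}=0$ on the null set where the derivative does not exist.

\emph{Step 1: The strategy.}
Let $G$ be the set of $(y,a,w,b)\in\R^n\times\uvals\times\R^n\times\dvals$ with $|y|\le R$, $|w|\le M$, and
\begin{equation*}
    |w-f(y,a,b)|\le|w-f(y,a,b')|\quad\text{for all }b'\in\dvals.
\end{equation*}
By Assumption \ref{assumption:continuity}, $G$ is compact and every such triple $(y,a,w)$ admits some $b$.
Lemma \ref{lemma:selection} gives a Borel choice $b=\sigma(y,a,w)$ of an action whose velocity is nearest to $w$.

Choose $\gamma_k\in\dstrats$ with $\sup_\usig J[\traj{\gamma_k[\usig]}]\to v(x,t)$.
For each $\usig\in\usigs$, let $\ysig_k:=\traj{\gamma_k[\usig]}$ and $\ysig:=\lim_\ultra\ysig_k\in\mathbb{Y}$, and define
\begin{equation}\label{eqn:strategy}
    \gamma^*[\usig](s):=\sigma\bigl(\ysig(s),\usig(s),\dot{\ysig}(s)\bigr).
\end{equation}
This signal is measurable because $\sigma$ is Borel.

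Suppose two control signals agree a.e. on $[t,s]$.
Their paths $\ysig_k$ agree on $[t,s]$, by non-anticipativity of $\gamma_k$ and uniqueness of trajectories.
Since $\ysig(r)=\lim_\ultra\ysig_k(r)$ for each $r$, their paths $\ysig$ agree there as well.
Their signals \eqref{eqn:strategy} then agree a.e. on $[t,s]$, so $\gamma^*\in\dstrats$.

\emph{Step 2: Its trajectory.}
Fix $\usig\in\usigs$, and pass to a subsequence, depending on $\usig$, along which $\ysig_k\to\ysig$ uniformly.
Consider the bounded, measurable tracking error
\begin{equation*}
    \esig:=\dot{\ysig}-f(\ysig,\usig,\gamma^*[\usig]).
\end{equation*}
If $u$ is the point of a convex set nearest to $w$, then every point $u'$ of the set satisfies $(w-u)\cdot(u'-u)\le0$, or equivalently $|w-u|^2\le(w-u)\cdot(w-u')$.
By Assumption \ref{assumption:convexity}, this applies at each time to the set $f(\ysig,\usig,\dvals)$, with $w=\dot{\ysig}$ and $u'=f(\ysig,\usig,\gamma_k[\usig])$.
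Using $\dot{\ysig}_k=f(\ysig_k,\usig,\gamma_k[\usig])$ and Assumption \ref{assumption:lipschitz}, we obtain, a.e. on $[t,0]$,
\begin{align}
    |\esig|^2&\le\esig\cdot\bigl(\dot{\ysig}-f(\ysig,\usig,\gamma_k[\usig])\bigr)\nonumber\\
    &\le\esig\cdot(\dot{\ysig}-\dot{\ysig}_k)+L_{R+1}\,|\esig|\,\|\ysig-\ysig_k\|_\infty.\label{eqn:error}
\end{align}

Integrate \eqref{eqn:error} over $[t,0]$ and let $k\to\infty$.
The integral of the last term tends to zero, and so does $\int\esig\cdot(\dot{\ysig}-\dot{\ysig}_k)$.
Indeed, for a step function $\varphi$, the integral $\int\varphi\cdot(\dot{\ysig}-\dot{\ysig}_k)$ is a fixed linear function of finitely many values of $\ysig-\ysig_k$, so it tends to zero.
Replacing $\varphi$ by $\esig$ changes it by at most $2M\|\esig-\varphi\|_{L^1}$, which can be made arbitrarily small.
Hence $\int|\esig|^2=0$, which says that $\ysig=\traj{\gamma^*[\usig]}$.

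\emph{Step 3: Its payoff.}
Along the same subsequence, continuity of $J$ and the choice of $\gamma_k$ give
\begin{equation*}
    J\left[\traj{\gamma^*[\usig]}\right]=J[\ysig]=\lim_kJ[\ysig_k]\le v(x,t).
\end{equation*}
This holds for every $\usig\in\usigs$, so $\gamma^*$ attains the infimum in \eqref{eqn:value}.
\end{proof}

\begin{remark}
Step 3 needs only $J[\ysig]\le\liminf_kJ[\ysig_k]$.
The theorem and the attainment of the infimum therefore hold, with the same proof, for every lower semi-continuous $J:C([t,0])\to\R$, bounded or not, if $v$ is allowed to take infinite values.
\end{remark}

\end{document}
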